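# Approximation Schemes for Weighted Matching in General Graphs, via Nonadaptive Queries to Unweighted Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crouch and Stubbs reduced weighted matching to polylogarithmically many nonadaptive instances of unweighted matching, at the cost of a factor of 2. We remove this loss for approximation schemes in general graphs. For every $\epsilon>0$ there is a (very small) constant $\delta>0$ such that $(1+\epsilon)$-approximate maximum-weight matching, with polynomially bounded weights, reduces to $O_\epsilon(\log^3 n)$ nonadaptive instances of $(1+\delta)$-approximate unweighted *bipartite* matching. The reduction is randomized and edge-local: each input edge is translated without looking at any other. It finds a matching if the returned edges name the input edges that produced them, and it estimates the optimum weight if only matching sizes are returned. We also show that the loss cannot be removed for every approximation ratio. Given a constant-factor oracle with a large enough ratio, every edge-local reduction that finds a matching with at most $n^{1/4}$ polynomial-size queries loses a factor of nearly $9/8$ or more.

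**Keywords and phrases** Weighted Graph Matching, Nonadaptive Reductions, Streaming Algorithms, Sublinear Algorithms

## 1 Introduction

Matching algorithms for massive graphs are usually designed first for unweighted inputs, and often for bipartite ones. Weights and odd cycles are then handled separately in each model. Crouch and Stubbs [11] proposed handling weights once for many models, by a reduction whose unweighted instances can be built edge by edge and solved in parallel. Their reduction loses a factor of $2+\epsilon$. Reductions for estimating the optimum weight followed [8], and reached the same loss [15].

Bernstein, Dudeja and Langley [6] used the unfolding of Kao, Lam, Sung and Ting [17] to lower the loss to $1+\epsilon$ in bipartite graphs; see also [5]. In general graphs unfolding loses $3/2$, the integrality gap of a triangle. Reductions that preserve approximation schemes in general graphs were given by Gamlath, Kale, Mitrović and Svensson [13], Bernstein and Chen [4], and Chen [9]. These are adaptive, since each instance is built from the matchings returned for earlier ones. They therefore do not preserve the number of streaming passes, and they cannot use an oracle that reports only a size.

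We show that adaptivity is unnecessary: an approximation scheme for unweighted bipartite matching yields one for weighted matching in general graphs through a single round of queries. This holds both for finding a matching and for estimating its weight. The price is in the constants. The oracle must be far more accurate than the desired answer, and the dependence on $1/\epsilon$ involves iterated exponentials, which we do not track. We also prove that the bipartite guarantee of [6], a loss of $1+\epsilon$ at *every* oracle ratio, has no edge-local counterpart in general graphs.

Our reduction makes a single matching instance carry out an adaptive computation. We first give an algorithm for weighted matching in which every vertex learns a constant number of bits, each read from an optimal bipartite vertex cover. We then replace every vertex by the decision tree of these bits, with rapidly decreasing weights on its levels. Every nearly minimum vertex cover of the resulting graph records the correct execution at almost all vertices. By König's theorem, the size of a maximum matching then reveals the result of the execution, and a nearly maximum matching must use edges that certify it.

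Several ingredients are borrowed.

- Evaluating a circuit by a lexicographically first independent set is classical [10]. One copy of a vertex per possible dual value appears in [17, 4].
- Our balanced covers are a form of the decomposition behind the matching skeleton of [14].
- Ignoring large odd sets is standard (see [1]). Pricing only the vertices, and treating a sparse part accurately and the rest crudely, is also the strategy of [9].
- We use the sampling argument of [19], local solution of packing programs in the spirit of [18], online gradient descent [22], the weight blocks of [16], and vertex hashing as in [3].

The model and the two theorems are stated in §2. The reduction is built in §3 and applied to streaming, sublinear-time and dynamic algorithms in §4. The lower bound is in §5, and §6 lists open questions.

## 2 Definitions and Results

The input $G$ has $n$ vertices and weights in $[1,W]$, for a known $W=n^{O(1)}$. We write $\nu(G)$ for the maximum weight of a matching and $\mu(G)$ for the maximum cardinality.

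### 2.1 Edge-Local Reductions

An *edge-local map* $\varphi$ consists of a vertex set, a set $\varphi_0$ of *fixed edges* on it, and a set of edges $\varphi(e)$ for every possible weighted input edge $e$. It sends $G$ to the unweighted graph
$$\varphi(G)=\varphi_0\cup\bigcup_{e\in G}\varphi(e).$$
An *edge-local reduction* draws maps $\varphi_1,\dots,\varphi_q$ at random without seeing $G$, and submits the graphs $\varphi_j(G)$ to an oracle. Its output depends only on its coins and the answers. The reduction of [11] and unfolding both have this form, with no fixed edges.

An $\alpha$-approximate *search oracle* returns a matching of $\varphi_j(G)$ of size at least $\mu(\varphi_j(G))/\alpha$. Each returned edge that is not fixed carries a *tag*, namely an input edge that generates it. An $\alpha$-approximate *value oracle* returns only a number between $\mu(\varphi_j(G))/\alpha$ and $\mu(\varphi_j(G))$. Oracles may choose their answers adversarially, knowing $G$ and all the maps.

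### 2.2 Main Result

▶ **Theorem 1.** *For every $\epsilon>0$ there are $\delta>0$ and an edge-local reduction with $O_\epsilon(\log^3 n)$ queries such that, for every $G$, the following hold with high probability.*

*(a) For all answers of a $(1+\delta)$-approximate search oracle, the tags contain a matching of weight at least $(1-\epsilon)\nu(G)$.*

*(b) From any answers of a $(1+\delta)$-approximate value oracle, the reduction computes a number in $(1\pm\epsilon)\nu(G)$.*

*Each query is a bipartite graph with $O_\epsilon(n)$ vertices and fixed edges, to which an input edge contributes $O_\epsilon(1)$ edges.*

In (a), the postprocessing is a weighted matching computation on $O_\epsilon(n\log^3 n)$ edges.

### 2.3 Fixed Approximation Ratios

A reduction has *loss* $L$ if, for every $\alpha\ge1$, it turns an $\alpha$-approximate oracle into an $L\alpha$-approximation [11]. Theorem 1 cannot be strengthened to a loss of $1+\epsilon$.

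▶ **Theorem 2.** *For every $L<9/8$ there is $\alpha_0$ such that the following holds for each constant $\alpha\ge\alpha_0$. Consider an edge-local reduction with at most $n^{1/4}$ queries, each on $n^{O(1)}$ vertices and not necessarily bipartite. There are a graph with weights in $\{1,2\}$ and an $\alpha$-approximate search oracle for which the reduction outputs an $L\alpha$-approximate matching with probability $o(1)$.*

## 3 Algorithm

Most of the work goes into an additive version of Theorem 1. Let $1/\gamma$ be a positive integer. A graph is *normalized* if its weights lie in $\{\gamma,2\gamma,\dots,1\}$. We allow it to have parallel edges of different weights.

▶ **Proposition 3.** *There is a random pair of edge-local maps $B,B^+$ into bipartite graphs, with $O_\gamma(n)$ vertices and fixed edges and $O_\gamma(1)$ edges per input edge, such that for every normalized $G$ the following hold with probability at least $0.97$.*

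*(a) Every $H\subseteq G$ with $\mu(B(H))\ge\mu(B(G))-n$ has $\nu(H)\ge\nu(G)-20\gamma n$.*

*(b) Estimates of $\mu(B(G))$ and $\mu(B^+(G))$ with additive error at most $n$ yield an estimate of $\nu(G)$ with additive error at most $20\gamma n$.*

We define a class of adaptive programs in §3.1 and compile them into matching instances in §3.2. A program for weighted matching is given in §3.3 and §3.4, and Theorem 1 is deduced in §3.5.

For a nonnegative vector $x$ on the edges, $x(v)$ denotes its sum over the edges at $v$, $x[S]$ its sum over the edges inside a vertex set $S$, and $|x|$ its total.

### 3.1 Probe Programs

The *balanced cover* $p^F$ of a graph $F$ is the vector $p\in\mathbb R^V$ of least Euclidean norm with $p_u+p_v\ge1$ on every edge. The optimality conditions give a vector $x^F\ge0$, supported on edges with $p^F_u+p^F_v=1$, such that $p^F_v=x^F(v)$ for all $v$. Hence $0\le p^F_v\le1$, and $x^F$ is a fractional matching.

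Three cases will be useful. An isolated vertex has $p_v=0$. The ends of an isolated edge have $p_v=1/2$. If $u$ is the only neighbor of $v$, then $p_v\le p_u$, so $p_u\ge1/2$.

For $\tau\in(0,1)$, let $F^\tau$ be the following bipartite graph. Each vertex $v$ gives a node $v^1$ of weight $\tau$ and a node $v^*$ of weight $1-\tau$. Each edge $uv$ gives edges $u^1v^*$ and $v^1u^*$. We denote node weights by $\omega$, and the maximum weight of an independent set by $a_\tau(F)$. For either node $s$ of $v$, put $p_s=p^F_v$.

▶ **Lemma 4.** *(a) The set $I^*=\{v^1:p^F_v<\tau\}\cup\{v^*:p^F_v\le1-\tau\}$ is independent in $F^\tau$, and every independent set $I$ satisfies*
$$\omega(I^*)-\omega(I)\ge\sum_{s\in I\triangle I^*}|\omega_s-p_s|.$$

*(b) Let $F'\subseteq F$ and let $1/\xi$ be an integer. Suppose that each interval $[(j-1)\xi,j\xi]\subseteq[0,1]$ contains a $\tau$ with $a_\tau(F')\le a_\tau(F)+\xi n$. Then $\|p^F-p^{F'}\|_1\le\sqrt{3\xi}\,n$.*

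**Proof.** (a) Independence follows from $p_u+p_v\ge1$. Place $x^F_e$ on both copies of each edge $e$, so that node $s$ has load $p_s$. Every independent set has $\sum_{s\in I}p_s\le2|x^F|$. Equality holds for $I^*$, which contains exactly one end of each copy of an edge with $p_u+p_v=1$. Now write
$$\omega(I)=\sum_{s\in I}p_s+\sum_{s\in I}(\omega_s-p_s),$$
and note that $I^*$ contains every node with $\omega_s>p_s$ and none with $\omega_s<p_s$.

(b) By (a), $a_\tau(F)=\omega(I^*)$, and integration gives $\int_0^1a_\tau(F)\,d\tau=n-\|p^F\|_2^2$. Since $a_\tau$ is $n$-Lipschitz in $\tau$, we have $a_\tau(F')-a_\tau(F)\le3\xi n$ for all $\tau$. The vector $p^{F'}$ has least norm in a convex set that contains $p^F$. Therefore
$$\|p^F-p^{F'}\|_2^2\le\|p^F\|_2^2-\|p^{F'}\|_2^2\le3\xi n,$$
and Cauchy–Schwarz finishes the proof. ◀

A *probe program* of length $m$ maintains a binary string at each vertex, called its *history*, which is initially empty. Step $t$ has a *rule* and an interval $J_t\subset(0,1)$ with distinct rational endpoints.

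The rule decides whether an edge $e=uv$ of $G$ belongs to the *probed graph* $F_t$. It may be any function of $e$ and the current histories of $u$ and $v$. For a threshold $\tau_t\in J_t$, each vertex $v$ then appends $1$ to its history if $p^{F_t}_v<\tau_t$, and $0$ otherwise. At the end, $v$ outputs a number $\mathrm{out}(v,h)\in[0,3]$, where $h$ is its history. The *result* of the program is the sum of the outputs.

In a randomized program, the rules and outputs may also depend on public coins that are independent of the thresholds. The length and the intervals may not.

A subgraph $H\subseteq G$ is *$\eta$-faithful* to an execution on $G$ if
$$a_{\tau_t}(F_t\cap H)\le a_{\tau_t}(F_t)+\eta n\qquad\text{for all }t.$$

### 3.2 Removing Adaptivity

▶ **Lemma 5.** *Fix $m$, intervals $J_1,\dots,J_m$, and $\eta\in(0,1)$. There is a distribution on threshold sequences with the following property. Each program with these parameters, together with the thresholds, defines edge-local maps $B,B^+$ into bipartite graphs. They have $O(n)$ vertices and fixed edges and $O(1)$ edges per input edge, with constants depending only on the fixed parameters. For every program and every $G$, with probability at least $0.99$:*

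*(a) every $H\subseteq G$ with $\mu(B(H))\ge\mu(B(G))-n$ is $\eta$-faithful;*

*(b) estimates of $\mu(B(G))$ and $\mu(B^+(G))$ within $n$ yield the result of the program within $3\eta n$.*

**Proof.** *Parameters.* Put $N=6\cdot2^m$, $\Delta=3N/\eta$ and $\beta_m=1/\Delta$. For $t=m,\dots,1$, choose $\lceil800m/\beta_t\rceil$ equally spaced rational points in $J_t$, call their spacing $2\kappa_t$, and set
$$\beta_{t-1}=\frac{\kappa_t\beta_t}{4(N+3)}.$$
The thresholds are drawn independently and uniformly from these grids.

Put $\lambda_{2m+1}=0$. Choose positive integers $\lambda_{2m},\dots,\lambda_1$, divisible by the denominators of all grid points, with
$$N\lambda_{j+1}+\Delta\le\beta_0\lambda_j.\tag{1}$$

Call $v$ *marginal at step $t$* if $p^{F_t}_v$ is at distance less than $\kappa_t$ from $\tau_t$ or from $1-\tau_t$. The graph $F_t$ depends only on earlier thresholds, and at most two grid points make a given vertex marginal. By Markov's inequality and a union bound, with probability at least $0.99$ every step $t$ has at most $\beta_tn/4$ marginal vertices. We assume this from now on.

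*Construction.* We build a node-weighted graph $Z(G)$ with $2m$ layers. For every vertex $v$, step $t$ and string $h\in\{0,1\}^{t-1}$, create

- a node $(v,h1)$ of weight $\lambda_{2t-1}\tau_t$ in layer $2t-1$;
- a node $(v,h*)$ of weight $\lambda_{2t-1}(1-\tau_t)$ in layer $2t-1$;
- a node $(v,h0)$ of weight $\lambda_{2t}$ in layer $2t$.

A fixed edge joins $(v,h0)$ to $(v,h1)$. Fixed edges also join each of the three nodes to every $(v,g)$ such that $g$ is a nonempty binary string, $|g|\le|h|$, and $g$ is not a prefix of $h$.

Suppose that rule $t$ accepts $e=uv$ when $u$ has history $h$ and $v$ has history $h'$. Then $e$ generates an edge from $(u,h1)$ to $(v,h'*)$ and an edge from $(v,h'1)$ to $(u,h*)$. Thus an edge between different layers always joins two nodes of the same input vertex.

Let $\hat Z(G)$ be the bipartite double cover of $Z(G)$. It has a left and a right copy of each node, and each edge of $Z(G)$ joins the left copy of either end to the right copy of the other. Each input vertex has at most $N$ nodes in $\hat Z(G)$.

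To obtain $B(G)$, replace each node of $\hat Z(G)$ by as many twins as its weight. By König's theorem, the maximum weight of an independent set in $\hat Z(G)$ equals $|V(B)|-\mu(B(G))$. The map $B^+$ is defined in the same way, after adding a *bonus* $\lfloor\mathrm{out}(v,h)/\eta\rfloor$ to the weight of $(v,h)$ for every $h\in\{0,1\}^m$.

*The ideal set.* Consider the true execution on $G$. A node $(v,g)$ is *ideal* if $g$ is a prefix of the final history of $v$. A node $(v,h*)$ of step $t$ is ideal if $h$ is the history of $v$ before that step and $p^{F_t}_v\le1-\tau_t$. The ideal nodes, taken with both copies, are independent in $\hat Z(G)$.

If $h$ is the history of $v$ before step $t$, call $(v,h1)$ and $(v,h*)$ *live*. The live nodes of layer $2t-1$ have no ideal neighbors in earlier layers. In $\hat Z(G)$ they induce two disjoint copies of $F_t^{\tau_t}$, scaled by $\lambda_{2t-1}$. In each copy the ideal nodes form the set $I^*$ of Lemma 4.

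Call an independent set $I$ *near-optimal* if its weight is within $\Delta n$ of the maximum. The layers after $j$ weigh at most $N\lambda_{j+1}n$ in total, so (1) gives the following exchange property.

(E) If $I$ is near-optimal, no independent set that agrees with $I$ before layer $j$ outweighs it on layer $j$ by more than $\beta_0\lambda_jn$.

*Claim. A near-optimal $I$ agrees with the ideal set on layers $1,\dots,2t$ at all but $\beta_tn$ input vertices.*

The case $t=0$ is trivial. For the inductive step, let $S$ be the set of vertices with a disagreement before layer $2t-1$, so that $|S|\le\beta_{t-1}n$. Let $I_t$ be the part of $I$ in layer $2t-1$, and measure its weight $\omega(I_t)$ in units of $\lambda_{2t-1}$.

The ideal nodes of this layer at vertices outside $S$ are compatible with the earlier layers of $I$. Hence (E) gives
$$\omega(I_t)\ge2a_{\tau_t}(F_t)-3\beta_{t-1}n.$$
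At a vertex outside $S$, all nodes of $I_t$ are live, because the other nodes of the layer are adjacent to the node of its current history. Deleting the nodes of $S$ from $I_t$ therefore leaves an independent set of live nodes with weight at least
$$2a_{\tau_t}(F_t)-(N+3)\beta_{t-1}n=2a_{\tau_t}(F_t)-\kappa_t\beta_tn/4.$$
By Lemma 4(a), this set differs from the ideal one at no more than $\beta_tn/4$ vertices that are not marginal.

Now suppose that $I$ is ideal at $v$ through layer $2t-1$. Every non-ideal node of $v$ in layer $2t$ has a neighbor in $I$. An ideal one has no neighbor in $I$ in the first $2t$ layers, and layer $2t$ contains no edges. By (E), at most $\beta_0n$ such ideal nodes are missing from $I$. The number of vertices with a disagreement is thus at most $(\beta_{t-1}+\beta_t/2+\beta_0)n\le\beta_tn$, which proves the claim.

*Part (a).* Let $I$ be a maximum-weight independent set of $\hat Z(G)$, with $S$ and $I_t$ as above. By the hypothesis on $H$, the set $I$ is near-optimal in $\hat Z(H)$. In that graph the live nodes of step $t$ induce two copies of $(F_t\cap H)^{\tau_t}$. Take a maximum independent set there, delete the nodes of $S$, and apply (E) in $\hat Z(H)$. This gives
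$$2a_{\tau_t}(F_t\cap H)-3\beta_{t-1}n\le\omega(I_t)\le2a_{\tau_t}(F_t)+N\beta_{t-1}n.$$
Since $(N+3)\beta_{t-1}\le\eta$, the subgraph $H$ is $\eta$-faithful.

*Part (b).* Let $I$ and $I^+$ be optimal without and with the bonuses. The bonuses total at most $\Delta$ per vertex, so $I^+$ is near-optimal without them. The difference between the two optima lies between the bonus collected by $I$ and the bonus collected by $I^+$.

By the claim, each of these is within $\Delta\beta_mn=n$ of the bonus of the ideal set. That bonus is within $2n$ of $2/\eta$ times the result. The given estimates determine each optimum within $n$. Multiplying their difference by $\eta/2$ gives the result within $5\eta n/2$. ◀

### 3.3 Sparse Graphs

We use the following form of online gradient descent [22] twice. A bar denotes the average over iterations.

▶ **Lemma 6.** *Let $g_1,\dots,g_T\in[-M,M]$. Put $y_1=0$, and let $y_{i+1}$ be the point of $[0,1]$ nearest to $y_i+g_i/(M\sqrt T)$. Then $\frac1T\sum_iy_ig_i\ge(\bar g)_+-M/\sqrt T$.*

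**Proof.** For $y\in\{0,1\}$ we have
$$(y_{i+1}-y)^2\le(y_i-y)^2+\frac{2g_i(y_i-y)}{M\sqrt T}+\frac1T.$$
Summing gives $\sum_ig_i(y-y_i)\le M\sqrt T$. ◀

Let $P$ be the set of vectors $z\ge0$ with $z(v)\le1$ for all $v$ and $z[S]\le(|S|-1)/2$ for all odd sets of size at most $1/\gamma$. We write $\nu_r$ for the maximum matching weight under weights $r$.

▶ **Lemma 7.** *Fix $\gamma$, $C\ge1$, $\zeta>0$ and a finite set of numbers. Suppose that each vertex $v$ knows a number $y_v$ from this set. Suppose also that a rule selects a subgraph $R$ of the normalized input, on which $r_e=w_e-y_u-y_v\in[0,1]$. There is a randomized subprogram of constant length, with all intervals equal to $[1/4,1/2]$, in which each vertex computes $\ell_v,s_v\in[0,1]$. If $R$ has at most $Cn$ edges, then with probability at least $1-\zeta$ there is a $z\in P$, supported on $R$, such that*

1. *$r\cdot z\ge\nu_r(R)-\gamma n$;*
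2. *all but $\gamma n$ vertices have $\ell_v=z(v)$ and $s_v=\sum_{e\ni v}r_ez_e$;*
3. *every edge in the support of $z$ is an isolated edge of some graph probed by the subprogram.*

**Proof.** Let $D=\lceil6C/\gamma\rceil$.

*A local solution.* First let $K$ be any subgraph of $R$ in which each vertex has at most $D$ neighbors. On $K$, the polytope $P$ is defined by the vertex constraints and the constraints of *connected* odd sets, because every odd set induces an odd component. Write these constraints as $x(A)\le c_A$, where $A$ is a set of edges and $x(A)$ is the sum over it. For some integer $\Lambda=\Lambda(D,\gamma)$, there are at most $\Lambda n$ of them, and $|A|,c_A\le\Lambda$.

Keep a price $\pi_A\in[0,1]$ for each constraint. In each of $(3\Lambda^2/\gamma)^2$ iterations, set $x_e=1$ if $r_e>\sum_{A\ni e}\pi_A$ and $x_e=0$ otherwise. Then update $\pi_A$ by Lemma 6, with $g=x(A)-c_A$ and $M=\Lambda$.

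Each iterate maximizes $r\cdot x-\sum_A\pi_A(x(A)-c_A)$ over the unit cube, so this quantity is at least $\nu_r(K)$. Averaging gives
$$r\cdot\bar x-\sum_A(\bar x(A)-c_A)_+\ge\nu_r(K)-\gamma n/3.$$
Obtain $z_e$ by multiplying $\bar x_e$ by the least ratio $c_A/\bar x(A)$ among the violated constraints that contain $e$, if there are any. This removes mass at most $\sum_A(\bar x(A)-c_A)_+$. Hence $z\in P$ and $r\cdot z\ge\nu_r(K)-\gamma n/3$.

The values of $z$ at a vertex are determined by its weighted ball in $K$ of some radius $r_0=r_0(D,\gamma)$. It remains to find a suitable $K$ and to let most vertices learn their balls.

*Removing large degrees.* Give every vertex an independent uniform *name* in $[Q]$. For each pair of distinct names $a,b$, probe the edges of $R$ whose ends have these names. A vertex $v$ named $a$ *hears* $b$ if $p_v\ge\tau$ in this probe.

A vertex can hear only names of its neighbors. Conversely, $u$ hears the name of a differently named neighbor $v$ whenever no other neighbor of $v$ has the name of $u$. A vertex *retires* if it hears more than $D$ names. At most $2Cn/D\le\gamma n/3$ vertices retire. Let $R^\circ$ be the subgraph of $R$ induced by the others.

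For the analysis, call a vertex *light* if it has at most $D'$ neighbors in $R$, where $D'$ is a constant chosen below. Let $d(u)$ be the number of light neighbors of $u$. Call $u$ *defective* in each of these cases:

- $u$ is not light and $d(u)\le D$;
- $d(u)>D$ and $u$ does not retire;
- $u$ is light, and a name is repeated within distance $r_0+2$ of $u$ in the subgraph induced by the light vertices.

Let $Y$ be the sum of $1+d(u)$ over all defective $u$. The first case contributes at most $2Cn(1+D)/D'$.

In the second case, fix $D+1$ light neighbors of $u$. If these vertices and all their neighbors have distinct names, then $u$ retires. So the second and third cases both require a repeated name within a fixed set whose size is bounded independently of $Q$ and $n$.

Since $\sum_u(1+d(u))\le(1+2C)n$, we can make $\mathbb E[Y]/n$ arbitrarily small by choosing first $D'$ and then $Q$. Choose them so that, with probability at least $1-\zeta$,
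$$Y\,(D+1)^{r_0+3}\le\gamma n/3.\tag{2}$$

Let $K$ be induced by the vertices of $R^\circ$ that are not defective and have no defective neighbor. An unretired vertex that is not defective is light and has $d\le D$. Hence each vertex has at most $D$ neighbors in $K$, and at most $Y$ vertices of $R^\circ$ lie outside $K$. The local solution $z$ on $K$ therefore satisfies item 1.

*Communication.* For all distinct names $a,b$ and every weight $w$, probe the edges of $R^\circ$ with these names and this weight. A vertex of $K$ and its neighbors in $R^\circ$ are light and have distinct names. Thus every edge of $K$ is isolated in its probe, which proves item 3. Both ends of the edge learn that it is present.

To send a bit from name $a$ to name $b$, repeat the probe, keeping an edge only if its end named $a$ wishes to send $1$. Across an isolated edge, the receiver has $p=1/2$ or $p=0$ according to the bit. For $r_0+1$ rounds, let every unretired vertex send its name, its number $y_v$ and all it has received to its neighbors. Messages are cut to a constant length that suffices in graphs with at most $D$ neighbors per vertex.

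If the ball of radius $r_0+2$ around $v$ in $R^\circ$ lies in $K$, then $v$ learns its weighted ball of radius $r_0$, since the names in it are distinct. It can then compute $\ell_v$ and $s_v$ correctly. Retired vertices report zeros, which is also correct. All other vertices follow the same procedure, with answers forced into $[0,1]$.

These other vertices either lie outside $K$, or are within distance $r_0+1$ in $K$ of a vertex with a neighbor in $R^\circ\setminus K$. Such a neighbor is unretired and not defective, so it has at most $D$ neighbors in $K$. There are thus at most $Y+YD(D+1)^{r_0+1}$ of them, and (2) gives item 2. ◀

### 3.4 Arbitrary Graphs

▶ **Lemma 8.** *For every $\gamma$ there are $\eta\in(0,\gamma)$ and a randomized probe program whose length and intervals depend only on $\gamma$, with the following property. For every normalized $G$ and every threshold sequence, with probability at least $0.98$, its result $\Phi$ satisfies*
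$$\nu(G)-2\gamma n\le\Phi\le\nu(H)+14\gamma n\qquad\text{for every $\eta$-faithful }H\subseteq G.$$

**Proof.** Set
$$\rho=20/\gamma,\quad T=(\rho/\gamma)^2,\quad b=\rho/\gamma^3,\quad\xi=\frac{\gamma^2}{3\rho^2},\quad C=b+1+100T.$$
Each vertex keeps a price $y_v\in[0,1]$, initially $0$. The program has $T$ rounds, each with fresh coins.

1. Put $r_e=w_e-y_u-y_v$ and $R=\{e:r_e\ge\gamma\}$. Give each possible edge a uniform color in $[b]$, and let $R_c$ be the edges of $R$ with color $c$. Let $p$ and $x$ be the averages over $c$ of $p^{R_c}$ and $x^{R_c}$.
2. Probe each $R_c$ once in the middle third of each interval $[(j-1)\xi,j\xi]$. From these bits, $v$ computes a number $\tilde p_v\ge0$ with $p_v-2\xi\le\tilde p_v\le p_v$.
3. Let $X=\{v:\tilde p_v\ge1/10\}$. Run Lemma 7 on $R-X$ with $\zeta=1/(100T)$, obtaining $\ell_v$ and $s_v$.
4. Record $y_v+\mathbf 1[v\in X]+s_v/2$. Update $y_v$ by Lemma 6, with $g_v=\ell_v+\rho\tilde p_v-1$ and $M=\rho$.

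A vertex outputs the average of its records. By induction on the rounds, each price lies in a finite set depending only on $\gamma$, so Lemma 7 applies and the total length $m$ is constant. Put $\eta=\min\{\xi,\gamma/(2m)\}$.

*The graph $R-X$ is sparse.* If $v\notin X$ then $p_v\le1/8$. The set $C_v=\{c:p_v^{R_c}\ge1/2\}$ therefore has at most $b/4$ elements. Every edge $uv$ of $R-X$ has its color in $C_u\cup C_v$.

The graph $R$ is determined before the colors are drawn. For a fixed choice of $X$ and of sets $C_v$ of this size, if $R-X$ has more than $Cn$ edges, then all of them receive such colors with probability at most $2^{-Cn}$. There are at most $2^{(b+1)n}$ choices. So $R-X$ has at most $Cn$ edges, except with probability $2^{-100Tn}\le1/(100T)$.

With probability at least $0.98$, every round therefore has a vector $z$ as in Lemma 7. For each round define
$$U=\sum_vy_v+|X|+r\cdot z.$$
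By item 2 of that lemma, $|\Phi-\bar U|\le\gamma n/2$.

*The lower bound on $\Phi$.* The weight of a matching is at most $\sum_vy_v$ plus its weight under $r$. Under $r$, its edges outside $R$ contribute at most $\gamma n/2$. Its edges in $R$ that meet $X$ contribute at most $|X|$, and the rest contribute at most $r\cdot z+\gamma n$. Thus $\nu(G)\le U+3\gamma n/2$ in every round, and $\Phi\ge\nu(G)-2\gamma n$.

*The upper bound on $\Phi$.* Let $H$ be $\eta$-faithful, and fix a round. Deleting an isolated edge raises $a_\tau$ by $2\min(\tau,1-\tau)$, which is at least $1/2$ for $\tau\in[1/4,1/2]$. By item 3, at most $2m\eta n\le\gamma n$ edges in the support of $z$ are missing from $H$. Let $z'$ be the restriction of $z$ to $H$.

Let $p'$ and $x'$ be the averages over $c$ of $p^{R_c\cap H}$ and $x^{R_c\cap H}$. Lemma 4(b) gives $\|p-p'\|_1\le\gamma n/\rho$. Each edge has a single color, so $x'_e\le1/b$.

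Consider the vector $q=z'+\rho x'$, which is supported on $H$. Since $r_e\ge\gamma$ on $R$ and $\|p\|_1\ge|X|/10$,
$$r\cdot\rho x'\ge\rho\gamma|x'|=10\|p'\|_1\ge|X|-\gamma n.$$
Hence $r\cdot q\ge r\cdot z+|X|-2\gamma n$. Moreover,
$$\sum_v|q(v)-1-g_v|\le5\gamma n.\tag{3}$$
Here the missing edges of $z$ contribute at most $2\gamma n$. The incorrect values $\ell_v$, the difference $p-p'$ and the difference $p-\tilde p$ contribute at most $\gamma n$ each. It follows that
$$w\cdot q=r\cdot q+\sum_vy_v\,q(v)\ge U+\sum_vy_vg_v-7\gamma n.$$
Average over the rounds, apply Lemma 6 at each vertex, and use (3) again:
$$w\cdot\bar q\ge\bar U+\sum_v(\bar g_v)_+-8\gamma n\ge\bar U+\sum_v(\bar q(v)-1)_+-13\gamma n.$$
Remove the excess load at each vertex in turn. This leaves a vector $0\le q'\le\bar q$ with $q'(v)\le1$ for all $v$ and $w\cdot q'\ge\bar U-13\gamma n$.

An odd set $S$ of size at most $1/\gamma$ spans at most $\gamma^{-2}(|S|-1)/2$ edges, and $\rho\bar x'_e\le\gamma^3$ on each. Since $\bar z'\in P$, we get $q'[S]\le(1+\gamma)(|S|-1)/2$. For larger odd sets the same bound follows from the vertex constraints.

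By Edmonds' theorem [12], the vertex and odd-set constraints describe the convex hull of the matchings. So $q'/(1+\gamma)$ is a convex combination of matchings of $H$, and
$$\nu(H)\ge w\cdot q'-\gamma n/2\ge\Phi-14\gamma n.\qquad◀$$

**Proof of Proposition 3.** Apply Lemma 5 to the program of Lemma 8, drawing the coins and the thresholds independently. Both lemmas succeed with probability at least $0.97$. Part (a) follows with error $16\gamma n$. The graph $G$ is itself faithful, so $|\Phi-\nu(G)|\le14\gamma n$, and part (b) follows with error $17\gamma n$. ◀

### 3.5 From Additive to Multiplicative Error

**Proof of Theorem 1.** It suffices to obtain error $O(\epsilon)$ when $k=1/\epsilon\ge10$ is an integer.

Let class $i$ contain the weights in $[k^i,k^{i+1})$. For each residue modulo $k$, delete the classes with that residue. The remaining edges form blocks $G_1,G_2,\dots$, each of at most $k-1$ consecutive classes. For some residue, $\sum_j\nu(G_j)\ge(1-\epsilon)\nu(G)$.

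Conversely, take any matchings $M_j\subseteq G_j$ and merge them greedily, heaviest block first. A kept edge of weight $w$ excludes at most two edges from each lighter block, and these weigh at most $2w(\epsilon+\epsilon^2+\cdots)\le4\epsilon w$ in total. The merged matching therefore weighs at least $\sum_jw(M_j)/(1+4\epsilon)$. So it is enough to prove (a) and (b) for each block. For (b), we then add the block estimates and maximize over the residues.

Scale a block $G_j$ so that its weights lie in $[\epsilon^k,1]$, and round them down to multiples of $\gamma=\epsilon^{k+2}/1600$. For each power of two $n'\le40n/\epsilon$, hash the vertices uniformly into $[n']$. Delete loops, and identify edges with equal ends and weight. The resulting graph $G'$ is normalized, and we query $B(G')$ and $B^+(G')$. These queries are edge-local images of $G$.

Both queries have at most $cn'$ vertices for some $c=c(\gamma)$. With $\delta=1/c$, the additive error of the oracle is at most $n'$, as Proposition 3 requires.

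A matching of $G'$ lifts, through any preimages of its edges, to a matching of $G_j$ of at least the same weight. In particular $\nu(G')\le\nu(G_j)$.

Suppose that $G_j$ is nonempty, and consider the $n'$ with $40\mu(G_j)/\epsilon\le n'<80\mu(G_j)/\epsilon$. Then
$$20\gamma n'\le\epsilon^{k+1}\mu(G_j)\le\epsilon\,\nu(G_j).$$
An edge of an optimal matching has an end that collides with another matched vertex with probability at most $4\mu(G_j)/n'\le\epsilon/10$. So with probability at least $0.9$ we have $\nu(G')\ge(1-2\epsilon)\nu(G_j)$. If Proposition 3 also succeeds, the tags contain a matching of weight at least $(1-3\epsilon)\nu(G_j)$.

Repeat every trial $O(\log n)$ times. This proves (a). For (b), subtract $20\gamma n'$ from each estimate and take the median for each $n'$. With high probability all the medians are at most $\nu(G_j)$, and the median for the above $n'$ is at least $(1-4\epsilon)\nu(G_j)$. We use the largest median, or $0$ if all are negative.

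There are $O_\epsilon(\log n)$ blocks, $O_\epsilon(\log n)$ sizes and $O(\log n)$ repetitions, which gives the number of queries. ◀

## 4 Extensions

Figure 1 compares Theorem 1 with earlier reductions. We now draw consequences for specific models.

| Reduction | Input graphs | Queries | Ratio |
|---|---|---|---|
| Nested weight classes [11, 15] | general | nonadaptive | $2+\epsilon$ |
| Unfolding [6] | bipartite | nonadaptive | $1+\epsilon$ |
| Unfolding [6] | general | nonadaptive | $3/2+\epsilon$ |
| Iterative methods [13, 4, 9] | general | adaptive | $1+\epsilon$ |
| Theorem 1 | general | nonadaptive | $1+\epsilon$ |

**Figure 1** Ratios for weighted matching obtained from an unweighted approximation scheme.

In a stream, all queries can be run side by side, with the fixed edges inserted first. The coins must be stored. The proof of Lemma 8 uses only $Cn$-wise independence of the colors in each round, so $O_\epsilon(n\operatorname{polylog}n)$ bits suffice for all the coins. Repetition reduces the failure probability of the given algorithm.

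▶ **Corollary 9.** *Suppose that, for every $\delta>0$, a $k$-pass algorithm with space $S_\delta(n)$ gives a $(1+\delta)$-approximation of the matching size of bipartite multigraphs with probability $2/3$. Then, for polynomially bounded weights, $\nu(G)$ can be estimated within $1\pm\epsilon$ in general graphs in $k$ passes and space*
$$O_\epsilon\big((S_{\delta(\epsilon)}(O_\epsilon(n))+n)\operatorname{polylog}n\big).$$
*This holds for insertion-only streams and for streams with deletions. It also holds for finding a matching, provided that the given algorithm only returns edges of its input, with their tags.*

For one pass in semi-streaming space, the best constant ratio for finding a matching is 2, up to $\epsilon$, with or without weights [21, 2]. Corollary 9 relates the weighted and unweighted problems at the larger space bounds that approximation schemes require. We make no claim for random-order streams or sliding windows, whose arrival conventions the reduction does not preserve.

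Bhattacharya, Kiss and Saranurak [7, Theorem 1.3] estimate $\mu$ within $\epsilon n$ from the adjacency matrix, with high probability, in time $n^{2-\Omega_\epsilon(1)}$. An adjacency query to $B(G)$ or $B^+(G)$ needs at most one weight of $G$, and colors can be drawn when they are first used. Rounding the weights, applying Proposition 3 and taking medians gives the following.

▶ **Corollary 10.** *Given the weight matrix of a general graph with weights in $[0,1]$, one can estimate $\nu(G)$ within $\epsilon n$, with high probability, in time $n^{2-\Omega_\epsilon(1)}$.*

The same authors maintain a $(1+\epsilon)$-approximation of $\mu$ under edge insertions and deletions, with high probability, in worst-case update time $m^{0.5-\Omega_\epsilon(1)}$ on graphs with $m$ edges [7, Theorem 1.2]. Their algorithm does not maintain a matching explicitly, as the reductions of [4, 9] require. Theorem 1(b) does apply. We insert the fixed edges during preprocessing and keep a counter of the generators of each query edge. An input update then causes $O_\epsilon(\log^3n)$ updates to the queries.

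▶ **Corollary 11.** *In a fully dynamic general graph with polynomially bounded weights, a $(1\pm\epsilon)$-estimate of $\nu(G)$ can be maintained in $n^{1-\Omega_\epsilon(1)}$ worst-case update time, after polynomial preprocessing. Each estimate is correct with high probability against an oblivious adversary.*

## 5 Lower Bounds for Fixed Ratios

To prove Theorem 2, we take a random matching together with randomly placed copies of a small decoy graph. The decoys contain little weight. We show that under any edge-local map they generate enough edges for the oracle to answer while revealing almost none of the random matching.

Fix an integer $k$ and $\theta\in(0,1/10)$ with $9k(1-7\theta)/(8k+5)>L$. Put $d=12k$ and $\tau=1/(4d)$, and choose $d'$ with $(1-\theta\tau)^{d'}\le\theta$. The decoy $X$ is the disjoint union of

- $3k$ *double stars*, each an edge of weight 2 with $d'$ pendant edges of weight 1 at each end;
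- $k$ triangles with edges of weight 2;
- two stars with $d$ edges each, one with weights 1 and the other with weights 2.

Thus $\nu(X)=8k+3$. To *place* $X$ is to map its vertices independently and uniformly into $V$.

▶ **Lemma 12.** *For $w\in\{1,2\}$ and $u,v\in V$, let $N^w_{uv}$ be a random matching on a common finite set of nodes, with a distribution symmetric in $u$ and $v$. For independent uniform $u,v$, suppose that each node is covered by $N^w_{uv}$ with probability at most $\sigma$, and put $g=\mathbb E|N^1_{uv}|+\mathbb E|N^2_{uv}|$.*

*Place $X$, and independently draw the corresponding matching for each of its edges. For each component of $X$, take a maximum matching in the union of its draws. If $\sigma$ is small enough in terms of $k$ and $\theta$, the sizes of these matchings have expected sum at least $3k(1-4\theta)g$.*

**Proof.** We write $o(g)$ for terms whose ratio to $g$ tends to $0$ with $\sigma$.

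Let $O_v$ be the set of nodes that, for some $w$, are covered by $N^w_{uv}$ with probability at least $\tau$ when $v$ is fixed and $u$ is uniform. We say that $v$ *owns* these nodes. We have $\mathbb E|O_v|\le2g/\tau$, and a given node lies in $O_v$ with probability at most $2\sigma/\tau$. Hence $\mathbb E|O_u\cap O_v|\le4\sigma g/\tau^2=o(g)$.

Call an edge of $N^w_{uv}$ *proper* if it joins $O_u\setminus O_v$ to $O_v\setminus O_u$. Any other edge misses $O_u$, misses $O_v$, or meets $O_u\cap O_v$. Let $\ell$ be the expected number of edges that miss $O_v$, summed over both weights. The expected number of proper edges, again summed over both weights, is at least $g-2\ell-o(g)$.

Let $A_v$ consist of the nodes of $O_v$ that are covered by a proper edge of $N^1_{uv}$ with probability at least $\theta\tau$, for uniform $u$. Put $a=\mathbb E|A_v|$. The expected number of proper edges of $N^1_{uv}$ is at most $a+\theta\tau\,\mathbb E|O_v|\le a+2\theta g$.

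Let $n_i$ be the expected number of proper edges of $N^2_{uv}$ with exactly $i$ ends in $A_u\cup A_v$. Then
$$n_1+2n_2\le2a,\qquad a+n_0+n_1+n_2\ge(1-2\theta)g-2\ell-o(g).\tag{4}$$

*Stars.* Given the center $v$, the $d$ draws are independent. An edge that misses $O_v$ is disjoint from all the other draws with probability at least $1-2d\tau=1/2$. The two stars therefore contribute at least $d\ell/2=6k\ell$.

In the remaining components we use only proper edges, and we discard those that meet a node owned by two vertices of the component. This costs $o(g)$, and every remaining endpoint has a unique owner.

*Double stars.* Let $uv$ be the central edge. Each node of $A_u$ or $A_v$ is covered, with probability at least $1-\theta$, by a proper edge drawn for a pendant edge at its owner. Choose one such edge per covered node. Their other ends are owned by leaves, and edges with the same leaf come from a single matching, so the chosen edges are disjoint. Add the proper edges of the central draw that avoid $A_u\cup A_v$. Each double star thus contributes at least $(1-\theta)(2a+n_0)-o(g)$.

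*Triangles.* Keep the proper edges with exactly one end in a set $A_v$. They form a bipartite graph of maximum degree 2, so at least half of them form a matching. Each triangle contributes at least $3n_1/2-o(g)$.

The first inequality in (4) gives
$$3(2a+n_0)+\tfrac32n_1\ge3(a+n_0+n_1+n_2).$$
By the second inequality, the total is at least
$$3k(1-\theta)\big((1-2\theta)g-2\ell\big)+6k\ell-o(g),$$
which is at least $3k(1-4\theta)g$ for small $\sigma$. ◀

**Proof of Theorem 2.** Put $s=\lfloor n/\log n\rfloor$ and $m=\lfloor3k(1-7\theta)\alpha s\rfloor$. Choose $\alpha_0\ge1/\theta$ so large that $2s|E(X)|/m\le\theta$ for all large $n$.

Let $H$ consist of $s$ independently placed copies of $X$. Let $M$ consist of $m$ edges of weight 1 and $m$ edges of weight 2, all with independent uniform ends. The input is $G=H\cup M$, where loops generate nothing. We always have $\nu(H)\le(8k+3)s$. Since $G$ has $o(n)$ edges, with probability $1-o(1)$ it is simple and $\nu(G)\ge(3-o(1))m$.

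Fix the coins of the reduction, and consider one of its maps $\varphi$. For a list $S$ of input edges and an integer $K$, let $f_K(S)$ be the largest size of a matching that is a disjoint union of sets $N_e\subseteq\varphi(e)$, $e\in S$, with $|N_e|\le K$.

*Comparing $M$ with $H$.* Fix a rule that selects an optimal family $(N_e)$ for $f_K(M)$. Let $N^w_{uv}$ be distributed as $N_e$ for a uniformly chosen edge $e$ of weight $w$ in $M$, conditioned on $e$ having ends $\{u,v\}$. The sets $N_e$ cover disjoint sets of nodes. Hence Lemma 12 applies for large $n$, with $\sigma=1/m$ and $g=\mathbb Ef_K(M)/m$.

Apply the lemma to every copy of $X$, and discard each selected edge that meets a draw of another component. Components are independent, so an edge is discarded with probability at most $2s|E(X)|/m\le\theta$. This gives $\mathbb Ef_K(H)\ge3k(1-5\theta)sg$, and therefore
$$\mathbb Ef_K(M)\le(1-2\theta)\alpha\,\mathbb Ef_K(H).$$

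Changing one edge of $M$ or one copy of $X$ changes $f_K$ by $O(K)$. By the bounded differences inequality [20], each of $f_K(M)$ and $f_K(H)$ is within $Kn^{0.6}$ of its mean, except with probability $\exp(-\Omega(n^{0.2}))$. So with probability $1-o(1)$, for all maps and all $K$ up to the size of the queries,
$$f_K(M)\le(1-2\theta)\alpha f_K(H)+O(Kn^{0.6}).\tag{5}$$

*The oracle.* Assume (5); otherwise the oracle answers exactly. Let $f=\mu(\varphi(G))$ and $K=\lfloor f/n^{0.7}\rfloor$. Take a maximum matching of $\varphi(G)$, and assign each edge that is not fixed to an input edge that generates it. Let $M'$ be the edges of $M$ that receive more than $K$ edges, so that $|M'|<n^{0.7}$.

Put $f'=\mu(\varphi(H\cup M'))$. Then $f_K(H)\le f'$, and (5) gives
$$f\le f'+f_K(M)\le\big(1+(1-2\theta)\alpha\big)f'+o(f)\le(1-\theta)\alpha f'+o(f).$$
Thus $f\le\alpha f'$ for large $n$. The oracle returns the lexicographically first maximum matching of $\varphi(H\cup M')$, with the first available tags from $H\cup M'$.

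*The output.* Given the coins and $H$, the answers are determined by the sets $M'$ of the different queries. These list at most $n^{0.95}$ edges in total. So the output belongs to a family of $\exp(O(n^{0.95}\log n))$ matchings that does not depend on $M$.

Each edge of $M$ lies in a fixed matching with probability at most $1/n$, independently of the others. A fixed matching therefore contains $s$ or more edges of $M$ with probability at most $2^{2m}n^{-s}=\exp(-\Omega(n))$. By a union bound, with probability $1-o(1)$ the output contains fewer than $s$ edges of $M$.

If the output is a matching of $G$, its weight is then at most $(8k+5)s$, whereas $\nu(G)\ge(1-o(1))\,9k(1-7\theta)\alpha s$. The ratio exceeds $L\alpha$. Averaging over $(H,M)$ gives a fixed simple graph on which this happens with probability $1-o(1)$ over the coins. ◀

## 6 Conclusion

For approximation schemes with constant $\epsilon$, both weights and odd cycles can be removed by nonadaptive, edge-local queries. The main quantitative question is how small $\delta$ must be. Chen's adaptive reduction needs only $\delta=\tilde\Theta(\epsilon)$ [9], and we do not know whether a nonadaptive one can achieve $\delta=\operatorname{poly}(\epsilon)$.

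Theorem 2 rules out a lossless edge-local reduction only when the oracle ratio is a large constant. It remains open whether some loss is necessary at every ratio $\alpha>1$, and what the smallest possible loss is.

## References

1. Kook Jin Ahn and Sudipto Guha. Near linear time approximation schemes for uncapacitated and capacitated b-matching problems in nonbipartite graphs. In *SODA*, 2014.
2. Sepehr Assadi, Max Jiang, and Mars Xiang. Semi-streaming matching in a single pass II: Greedy is optimal. arXiv:2607.14656, 2026.
3. Sepehr Assadi, Sanjeev Khanna, Yang Li, and Grigory Yaroslavtsev. Maximum matchings in dynamic graph streams and the simultaneous communication model. In *SODA*, 2016.
4. Aaron Bernstein and Jiale Chen. From unweighted to weighted dynamic matching in non-bipartite graphs: A low-loss reduction. In *SODA*, 2026. arXiv:2510.19049.
5. Aaron Bernstein, Jiale Chen, Aditi Dudeja, Zachary Langley, Aaron Sidford, and Ta-Wei Tu. Matching composition and efficient weight reduction in dynamic matching. In *SODA*, 2025.
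6. Aaron Bernstein, Aditi Dudeja, and Zachary Langley. A framework for dynamic matching in weighted graphs. In *STOC*, 2021.
7. Sayan Bhattacharya, Peter Kiss, and Thatchaphol Saranurak. Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time. In *FOCS*, 2023. arXiv:2302.05030.
8. Marc Bury and Chris Schwiegelshohn. Sublinear estimation of weighted matchings in dynamic data streams. In *ESA*, 2015.
9. Jiale Chen. Faster semi-streaming and dynamic approximate maximum weight matchings in general graphs: A unified framework. arXiv:2611.02105, 2026.
10. Stephen A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 64:2–22, 1985.
11. Michael Crouch and Daniel M. Stubbs. Improved streaming algorithms for weighted matching, via unweighted matching. In *APPROX/RANDOM*, pages 96–104, 2014.
12. Jack Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards B*, 69:125–130, 1965.
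13. Buddhima Gamlath, Sagar Kale, Slobodan Mitrović, and Ola Svensson. Weighted matchings via unweighted augmentations. In *PODC*, 2019.
14. Ashish Goel, Michael Kapralov, and Sanjeev Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.
15. Elena Grigorescu, Morteza Monemizadeh, and Samson Zhou. Estimating weighted matchings in $o(n)$ space. arXiv:1604.07467, 2016.
16. Manoj Gupta and Richard Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. In *FOCS*, 2013.
17. Ming-Yang Kao, Tak-Wah Lam, Wing-Kin Sung, and Hing-Fung Ting. A decomposition theorem for maximum weight bipartite matchings. *SIAM Journal on Computing*, 31(1):18–26, 2001.
18. Fabian Kuhn, Thomas Moscibroda, and Roger Wattenhofer. The price of being near-sighted. In *SODA*, 2006.
19. Silvio Lattanzi, Benjamin Moseley, Siddharth Suri, and Sergei Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. In *SPAA*, 2011.
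20. Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.
21. Ami Paz and Gregory Schwartzman. A $(2+\epsilon)$-approximation for maximum weight matching in the semi-streaming model. In *SODA*, 2017.
22. Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
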